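\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\bT}{\overline{\mathcal T}}
\newcommand{\Err}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\ha}{{\hat\alpha}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Bound for Transfer from Multiple MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitted Q-iteration can be run on samples pooled from several Markov decision processes. The main theorem of Lazaric and Restelli (2011) bounds the error of one such iteration by an approximation error, a transfer error and an estimation error. Its proof rests on uniform deviation inequalities, and through them on covering numbers and VC theory. We give a self-contained proof of little more than a page, which bounds one Gaussian integral from above and from below. It improves the constants of the estimation error and removes the logarithm of the sample size. We also show by an example that the feature bound in the original statement has to be read in the way the original proof uses it.
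\end{abstract}

\section{Introduction}

When samples from a reinforcement learning task are scarce, a learner may add samples from related tasks to its training set. Lazaric and Restelli~\cite{LR} analyzed this method for fitted Q-iteration~\cite{EGW} with a linear function space. Their main result, \cite[Theorem~1]{LR}, is a high-probability bound on the error of one iteration, and their guarantees for many iterations and for adaptive transfer are derived from it. The part of its proof that concerns transfer is short. The difficulty lies in a deviation bound for truncated least squares under an arbitrary sampling distribution, with no condition on the Gram matrix. In~\cite{LR} this bound is obtained from variants of Pollard's inequality and of Theorem~11.2 of Gy\"orfi et al.~\cite{GKKW}. The later analysis of importance-weighted transfer in~\cite{TSPR} also relies on uniform convergence, through the pseudo-dimension.

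In regression, two lines of work come close without covering numbers. Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy~\cite{MVZ} give a short leave-one-out analysis of truncated least squares, with the optimal rate. It holds in expectation, and they show that the matching excess risk bound fails in deviation. Catoni~\cite{Cat} proves a PAC-Bayesian deviation bound for least squares (see also~\cite[Theorem~1.2]{AC}). It requires all near-minimizers of the empirical loss to lie in a uniformly bounded set, and it contains a ratio of empirical and true Gram determinants. Neither result gives the theorem of~\cite{LR}. Our proof is closest to the second. Its key observation is that the Gram determinant can be cancelled by symmetry, so that it never has to be estimated.

This paper makes two contributions.
\begin{itemize}
\item \textit{A simpler proof.} We prove the main theorem of~\cite{LR} from Hoeffding's lemma, the Gaussian integral and the Cauchy--Binet formula. No result of learning theory or empirical process theory is used.
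\item \textit{A sharper statement.} With $d$ features, $L$ samples and confidence $1-\delta$, the squared estimation error scales as $(d+\log(1/\delta))/L$, in place of $(d\log L+\log(1/\delta))/L$. We also correct a mismatch of norms in the original statement.
\end{itemize}

Section~\ref{s:prelim} fixes the notation and the sampling model. Section~\ref{s:ast} states the bound, compares the two proofs, and draws the consequence for many iterations. Section~\ref{s:concl} concludes. The whole proof of the main theorem is in Appendices~\ref{a:fqi} and~\ref{a:iter}.

\section{Preliminaries}\label{s:prelim}

The setting is that of~\cite{LR}.

\textbf{Notation for MDPs.} There are $M$ Markov decision processes (MDPs), or tasks, with a common state space $\X$, finite action space $\A$ and discount factor $\gamma\in(0,1)$. Task $m$ has a transition kernel $\mathcal P_m$ and a reward function $\mathcal R_m$ with $|\mathcal R_m|\le R_{\max}$. Let $\Vmax=R_{\max}/(1-\gamma)$. The Bellman operator
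\[
(\T_mQ)(x,a)=\mathcal R_m(x,a)+\gamma\int_\X\max_{a'}Q(y,a')\,\mathcal P_m(dy|x,a)
\]
acts on the measurable functions bounded by $\Vmax$. Task $1$ is the target, and $Q^*$ is the fixed point of $\T_1$.

\textbf{Notation for function spaces.} For a probability measure $\mu$ on $\X\times\A$, the $L_2(\mu)$ norm is $\|\cdot\|_\mu$. The supremum norm is $\|\cdot\|_\infty$ and the Euclidean norm is $\|\cdot\|$. Given bounded measurable features $\phi=(\varphi_1,\dots,\varphi_d)^\top$, we set $f_\alpha=\phi^\top\alpha$ and $\F=\{f_\alpha:\alpha\in\mathbb R^d\}$. We write $\Pi$ for the $L_2(\mu)$ projection onto $\F$ and $T$ for truncation to $[-\Vmax,\Vmax]$.

\textbf{Problem setup.} Fix a sampling distribution $\mu$ and a probability vector $\lambda=(\lambda_1,\dots,\lambda_M)$.

\begin{definition}[Random tasks design]\label{d:design}
A training set consists of $L$ independent samples $(X_l,A_l,Y_l,R_l)$. To form each one, draw $(X_l,A_l)\sim\mu$ and, independently, a task $M_l\sim\lambda$. Then draw $Y_l\sim\mathcal P_{M_l}(\cdot|X_l,A_l)$ and set $R_l=\mathcal R_{M_l}(X_l,A_l)$.
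\end{definition}

\section{All-Sample Transfer Algorithm}\label{s:ast}

The All-Sample Transfer algorithm (AST) of~\cite{LR} starts from a function $\tQ^0\in\F$ bounded by $\Vmax$. At iteration $k$ it draws a new training set and computes
\begin{equation}\label{e:ast}
p_l=R_l+\gamma\max_{a'}\tQ^{k-1}(Y_l,a'),\qquad
\hQ^k\in\arg\min_{f\in\F}\sum_{l=1}^L\big(f(X_l,A_l)-p_l\big)^2,\qquad
\tQ^k=T(\hQ^k).
\end{equation}
If there are several minimizers, any measurable choice is allowed.

\subsection{Single Iteration Finite-Sample Analysis}

Let $\bT_\lambda=\sum_m\lambda_m\T_m$ be the Bellman operator of the average MDP, and let $\Err_\lambda(Q)=\|(\T_1-\bT_\lambda)Q\|_\mu^2$ be the transfer error. In this subsection we condition on the earlier iterations, so $\tQ^{k-1}$ is fixed.

\begin{theorem}\label{t:iter}
Let the training set follow Definition~\ref{d:design}. For every fixed $f\in\F$ and $0<\delta\le1$, with probability at least $1-\delta$,
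\begin{align}
\|T(\hQ^k)-\T_1\tQ^{k-1}\|_\mu\le{}&4\|f-\T_1\tQ^{k-1}\|_\mu+5\sqrt{\Err_\lambda(\tQ^{k-1})}\nonumber\\
&+2\big(3\Vmax+\|f\|_\infty\big)\sqrt{\frac2L\log\frac2\delta}
+4\Vmax\sqrt{\frac2L\log\frac{2\cdot8^d}\delta}.\label{e:new}
\end{align}
In particular, let $f_{\alpha^k_*}=\Pi\T_1\tQ^{k-1}$, and let $C$ satisfy $\|f_{\alpha^k_*}\|_\infty\le C\|\alpha^k_*\|$, as $C=\sup_{x,a}\|\phi(x,a)\|$ always does. Then with probability at least $1-\delta$,
\begin{align}
\|T(\hQ^k)&-\T_1\tQ^{k-1}\|_\mu\le4\|f_{\alpha^k_*}-\T_1\tQ^{k-1}\|_\mu+5\sqrt{\Err_\lambda(\tQ^{k-1})}\nonumber\\
&+24\big(\Vmax+C\|\alpha^k_*\|\big)\sqrt{\frac2L\log\frac9\delta}
+32\Vmax\sqrt{\frac2L\log\frac{27(12Le^2)^{2(d+1)}}\delta}.\label{e:old}
\end{align}
\end{theorem}

\textbf{Remark 1 (Analysis of the bound).} Inequality~\eqref{e:old} is the bound of~\cite[Theorem~1]{LR}. For $f=f_{\alpha^k_*}$, inequality~\eqref{e:new} has the same approximation and transfer errors, and both of its estimation terms are smaller. There is no restriction on $L$ or $\mu$, and both the true and the empirical Gram matrix may be singular.

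\textbf{Remark 2 (Normalization of the features).} The statement in~\cite{LR} asks only that $\|\varphi_i\|_\infty\le C$ for each $i$. Its proof (Appendix~B.2 there) bounds $\|f_{\alpha_*}\|_\infty$ by $C\|\alpha_*\|$. That step is valid if $C$ bounds the Euclidean norm of $\phi$. It is also valid if $C$ bounds each feature and $\alpha_*$ is measured in the $\ell_1$ norm. Inequality~\eqref{e:new} implies~\eqref{e:old} under both readings. Since $\|f_\alpha\|_\infty\le\sqrt d\,\|\alpha\|\max_i\|\varphi_i\|_\infty$, it also gives the literal statement for $d\le144$. For large $d$ the literal statement is false.

\begin{proposition}\label{p:norm}
For every sufficiently large even $d$, there is an instance with linearly independent features and $\|\varphi_i\|_\infty\le1$ in which~\eqref{e:old}, with $C=1$ and the Euclidean norm, fails with probability greater than $\delta$.
\end{proposition}

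\textbf{Remark 3 (Comparison to the original proof).} The proof in~\cite{LR} first bounds the error at the sample points, using a uniform bound on the noise. It then passes twice between empirical and true norms. For the truncated estimator this passage must be uniform over $T(\F)$. Written out, it takes a ghost sample, random signs, an empirical cover, and a bound on covering numbers in terms of the VC dimension~\cite[Chapters~9 and~11]{GKKW}.

Our proof treats the noise and the design together. We integrate the exponential of a true loss minus the empirical loss over all coefficient vectors. The integral, multiplied by the Gram determinant of the sample, controls the error of the estimator. This determinant is a sum of nonnegative terms, each involving at most $d$ samples. In expectation it can therefore be replaced by the determinant of about a quarter of the sample, at the cost of a factor $4^d$. The other samples then cancel the true loss, and a Gaussian integral over that quarter cancels the determinant.

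\textbf{Remark 4 (Origin of the ideas).} The reduction to the average MDP is due to~\cite{LR}. Integrating an exponential moment over the parameter is the usual device of PAC-Bayesian analysis~\cite{Cat,Zha} and of the method of mixtures~\cite{PKL,APS}. Removing a symmetric perturbation at the price of a factor two is familiar from margin bounds~\cite{LST}. Averaging Gram determinants over subsamples by Cauchy--Binet is the basis of volume sampling~\cite{DW}. The count of subsets of size at most $d$ resembles sample compression~\cite{LW,BHMZ}. We have not seen these ideas combined to cancel the determinant in a deviation bound.

\subsection{Propagation Finite-Sample Analysis}

For completeness we record what Theorem~\ref{t:iter} gives after $K$ iterations, following the method of Munos and Szepesv\'ari~\cite{MS}. Let $\nu$ be an evaluation distribution on $\X\times\A$. For a policy $\pi$, let $(P_\pi g)(x,a)=\int g(y,\pi(y))\,\mathcal P_1(dy|x,a)$.

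\begin{assumption}\label{as:conc}
There are numbers $c(j)$ such that $\nu P_{\pi_1}\cdots P_{\pi_j}\le c(j)\mu$ for all $j\ge1$ and all policies $\pi_1,\dots,\pi_j$, and $C_{\mu,\nu}=(1-\gamma)^2\sum_{j\ge1}j\gamma^{j-1}c(j)$ is finite.
\end{assumption}

\begin{assumption}\label{as:gram}
The smallest eigenvalue $\omega$ of $\int\phi\phi^\top d\mu$ is positive, and $\|\phi(x,a)\|\le C$ for all $(x,a)$.
\end{assumption}

\begin{theorem}\label{t:prop}
Under Assumptions~\ref{as:conc} and~\ref{as:gram}, with probability at least $1-\delta$, the action-value function of a policy $\pi_K$ that is greedy for $\tQ^K$ satisfies
\[
\|Q^*-Q^{\pi_K}\|_\nu\le\frac{2\gamma\sqrt{C_{\mu,\nu}}}{(1-\gamma)^2}\,\eta+\frac{4\Vmax\gamma^{K+1}}{1-\gamma},
\]
where
\begin{align*}
\eta={}&4\sup_{g\in\F}\inf_{f\in\F}\|f-\T_1T(g)\|_\mu+5\sup_{g\in\F}\sqrt{\Err_\lambda(T(g))}\\
&+2\Vmax\Big(3+\frac C{\sqrt\omega}\Big)\sqrt{\frac2L\log\frac{2K}\delta}
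+4\Vmax\sqrt{\frac2L\log\frac{2K\,8^d}\delta}.
\end{align*}
\end{theorem}

\textbf{Remark (Form of the bound).} This is not verbatim~\cite[Theorem~2]{LR}, whose proof is a sketch that refers to~\cite{MS}. We take the roles of $\mu$ and $\nu$, the normalization of $C_{\mu,\nu}$ and the factor $(1-\gamma)^{-2}$ from~\cite{MS}. We make no claim about the factor $(1-\gamma)^{-3/2}$ printed in~\cite{LR}. We also keep the constant $C$ and the truncation in the approximation error.

\section{Conclusions}\label{s:concl}

The single iteration bound for sample transfer follows from two estimates of one integral, and this route gives a smaller estimation error than the original one. The proof uses the sampling model in two ways, each of which suggests a question.
\begin{itemize}
\item \textit{Reused samples.} As in~\cite{LR}, every iteration draws a new training set. Is there an equally direct proof when one set serves all iterations?
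\item \textit{Dependent samples.} The determinant cancels because the samples are i.i.d. For arbitrary adaptive designs in dimension $d>1$, scale-invariant self-normalized bounds are impossible~\cite{CQRZ}. Samples taken along a mixing trajectory are a natural intermediate case.
\end{itemize}

\appendix

\section{Fitted Q-iteration with Linear Spaces}\label{a:fqi}

One iteration of~\eqref{e:ast} is a linear regression. We analyze it with three textbook facts.
\begin{itemize}
\item \textit{Hoeffding's lemma}~\cite{Hoe}. If $\xi$ has mean zero and takes values in an interval of length $1$, then $\E e^{s\xi}\le e^{s^2/8}$ for all real $s$.
\item \textit{The Gaussian integral.} For a real symmetric positive definite $d\times d$ matrix $G$,
\begin{equation}\label{e:gauss}
\pi^{-d}\int_{\mathbb C^d}e^{-\zeta^*G\zeta}\,d\zeta=1/\det G.
\end{equation}
This is the square of the real formula. We use $\mathbb C^d$ only to get $\det G$ in place of $\sqrt{\det G}$.
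\item \textit{The Cauchy--Binet formula.} For a real $n\times d$ matrix $\Phi$, let $\Phi_B$ consist of the rows indexed by $B$. Then
\begin{equation}\label{e:cb}
\det(\eps I+\Phi^\top\Phi)=\sum_{B\subseteq\{1,\dots,n\},\ |B|\le d}\eps^{d-|B|}\det(\Phi_B\Phi_B^\top).
\end{equation}
The empty determinant is $1$, and for $\eps>0$ every term is nonnegative.
\end{itemize}

\begin{theorem}\label{t:reg}
Let $(Z_l,p_l)_{l=1}^L$ be i.i.d., with $Z_l\sim\mu$ and $|p_l|\le\Vmax$, and let $h(z)=\E[p_1|Z_1=z]$. Let $\ha\in\mathbb R^d$ be any measurable minimizer of $\sum_l(f_\alpha(Z_l)-p_l)^2$. For every fixed $f\in\F$ and $0<\delta\le1$, with probability at least $1-\delta$,
\[
\|T(f_\ha)-h\|_\mu\le4\|f-h\|_\mu+2\big(3\Vmax+\|f\|_\infty\big)\sqrt{\frac2L\log\frac2\delta}
+4\Vmax\sqrt{\frac2L\log\frac{2\cdot8^d}\delta}.
\]
\end{theorem}

\begin{proof}
By scaling, assume $\Vmax=1/2$. Then $r=\|T(f_\ha)-h\|_\mu\le1$. If $L<12d$, the last term of the bound exceeds $2\sqrt{(\log8)/6}>1$ and we are done. So let $L\ge12d$, and put $N=d+\lfloor L/4\rfloor\le L/3$.

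Fix $\eps>0$ and let $G_n=\eps I+\sum_{l\le n}\phi(Z_l)\phi(Z_l)^\top$. For $\alpha\in\mathbb C^d$, write $f_\alpha=\phi^\top\alpha$ and $u_\alpha=f_\alpha-h$. Define an empirical loss and a bounded true loss by
\[
S(\alpha)=\sum_{l=1}^L\Big(|f_\alpha(Z_l)-p_l|^2-|h(Z_l)-p_l|^2\Big),\qquad
\rho(\alpha)=\int\big(1-e^{-|u_\alpha|^2/2}\big)\,d\mu,
\]
and set
\[
U=\pi^{-d}\int_{\mathbb C^d}\exp\Big\{(L-N)\rho(\alpha)-S(\alpha)-\frac\eps2\|\alpha\|^2\Big\}\,d\alpha.
\]
We bound $U\det G_L$ from below for every sample, and from above in expectation. All integrands are nonnegative, so integrals and expectations may be exchanged.

\textit{Lower bound.} The normal equations give $S(\ha+\zeta)=S(\ha)+\sum_l|f_\zeta(Z_l)|^2$ for all $\zeta\in\mathbb C^d$. Also $\frac12\|\ha+\zeta\|^2\le\|\ha\|^2+\|\zeta\|^2$. Substituting $\alpha=\ha+\zeta$ yields
\[
U\det G_L\ge e^{-S(\ha)-\eps\|\ha\|^2}\;\E_\zeta\,e^{(L-N)\rho(\ha+\zeta)},
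\]
where $\zeta$ has the symmetric probability density $\pi^{-d}\det(G_L)\,e^{-\zeta^*G_L\zeta}$. At each point $z$, the two numbers $u_{\ha\pm\zeta}(z)$ have average $u_\ha(z)$. So one of them has modulus at least $|u_\ha(z)|$, which in turn is at least $t=|T(f_\ha)(z)-h(z)|$. Since $t\le1$, we have $1-e^{-t^2/2}\ge t^2/2-t^4/8\ge3t^2/8$. Integrating over $z$ gives $\rho(\ha+\zeta)+\rho(\ha-\zeta)\ge3r^2/8$, and hence $\E_\zeta\,\rho(\ha+\zeta)\ge3r^2/16$. By Jensen's inequality and $L-N\ge2L/3$,
\begin{equation}\label{e:lower}
U\det G_L\ge\exp\big\{Lr^2/8-S(\ha)-\eps\|\ha\|^2\big\}.
\end{equation}

\textit{Upper bound.} Permuting the $L$ samples does not change $U$. So by~\eqref{e:cb}, for every $n\le L$ we have $\E[U\det G_n]=\sum_{j=0}^d\binom njc_j$, with coefficients $c_j\ge0$ that do not depend on $n$. For $j\le d$, we have $\binom Lj/\binom Nj\le\big(L/(N-d+1)\big)^j\le4^d$. Therefore
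\begin{equation}\label{e:swap}
\E[U\det G_L]\le4^d\,\E[U\det G_N].
\end{equation}
Given $Z_1,\dots,Z_L$, the variables $\xi_l=p_l-h(Z_l)$ are independent and centered, and each lies in an interval of length $1$. The $l$-th term of $S(\alpha)$ equals $|u_\alpha(Z_l)|^2-2\xi_l\operatorname{Re}u_\alpha(Z_l)$, so Hoeffding's lemma gives
\[
\E\big[e^{-S(\alpha)}\,\big|\,Z_1,\dots,Z_L\big]\le\prod_{l=1}^Le^{-|u_\alpha(Z_l)|^2/2}.
\]
The factors with $l>N$ are independent of each other and of $Z_1,\dots,Z_N$. Each has mean $1-\rho(\alpha)\le e^{-\rho(\alpha)}$, so together they cancel the factor $e^{(L-N)\rho(\alpha)}$ in $U$. This leaves
\begin{equation}\label{e:upper}
\E[U\det G_N]\le\E\bigg[\frac{\det G_N}{\pi^d}\int_{\mathbb C^d}\exp\Big\{-\frac12\Big(\sum_{l\le N}|u_\alpha(Z_l)|^2+\eps\|\alpha\|^2\Big)\Big\}\,d\alpha\bigg]\le2^d.
\end{equation}
For the last step, complete the square. The quadratic in parentheses is $(\alpha-\alpha_0)^*G_N(\alpha-\alpha_0)$ plus its minimum value, which is nonnegative, and~\eqref{e:gauss} applies with $G=G_N/2$.

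Combining \eqref{e:lower}--\eqref{e:upper} and letting $\eps\downarrow0$, we obtain by monotone convergence
\begin{equation}\label{e:key}
\E\exp\big\{Lr^2/8-S(\ha)\big\}\le8^d.
\end{equation}

\textit{Approximation error.} Write $f=f_\beta$, $r_0=\|f-h\|_\mu$ and $b=3\Vmax+\|f\|_\infty$. Then $S(\beta)$ is the sum of the i.i.d.\ terms $s_l=(f(Z_l)-h(Z_l))(f(Z_l)+h(Z_l)-2p_l)$, which have mean $r_0^2$. Both factors are bounded by $b$, so $|s_l|\le b^2$ and $\E s_l^2\le b^2r_0^2$. As $e^x\le1+x+x^2$ on $[-1,1]$, we get $\E e^{s_l/b^2}\le1+2r_0^2/b^2$, and thus $\E e^{S(\beta)/b^2}\le e^{2Lr_0^2/b^2}$.

Apply Markov's inequality to this bound and to~\eqref{e:key}. With probability at least $1-\delta$,
\[
\frac{Lr^2}8\le S(\ha)+\log\frac{2\cdot8^d}\delta
\qquad\text{and}\qquad
S(\ha)\le S(\beta)\le2Lr_0^2+b^2\log\frac2\delta.
\]
Hence $r^2\le16r_0^2+\frac{8b^2}L\log\frac2\delta+\frac8L\log\frac{2\cdot8^d}\delta$. Taking square roots term by term proves the theorem.
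\end{proof}

\section{Analysis of AST}

\subsection{Proof of Theorem~\ref{t:iter}}\label{a:iter}

\begin{proof}
Let $Q=\tQ^{k-1}$ and $Z_l=(X_l,A_l)$, and take $p_l$ from~\eqref{e:ast}. The pairs $(Z_l,p_l)$ are i.i.d., and $|p_l|\le R_{\max}+\gamma\Vmax=\Vmax$. Averaging over the task and the next state shows that $h=\bT_\lambda Q$. Inequality~\eqref{e:new} now follows from Theorem~\ref{t:reg} and
\[
\|T(\hQ^k)-\T_1Q\|_\mu\le\|T(\hQ^k)-h\|_\mu+\sqrt{\Err_\lambda(Q)},\qquad
\|f-h\|_\mu\le\|f-\T_1Q\|_\mu+\sqrt{\Err_\lambda(Q)}.
\]
For $f=f_{\alpha^k_*}$, each term on the right of~\eqref{e:new} is at most the corresponding term of~\eqref{e:old}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:prop}}

\begin{proof}
The projection $\Pi$ does not increase $\|\cdot\|_\mu$, so $\sqrt\omega\,\|\alpha^k_*\|\le\|f_{\alpha^k_*}\|_\mu\le\Vmax$. Hence $\|f_{\alpha^k_*}\|_\infty\le C\Vmax/\sqrt\omega$. Apply~\eqref{e:new} at each iteration with $\delta/K$. With probability at least $1-\delta$, the errors $e_k=\tQ^k-\T_1\tQ^{k-1}$ satisfy $\|e_k\|_\mu\le\eta$ for all $k\le K$.

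Let $\|g\|_{(j)}$ be the supremum of $\|g\|_{\nu P_{\pi_1}\cdots P_{\pi_j}}$ over all sequences of $j$ policies, so that $\|g\|_{(0)}=\|g\|_\nu$. These are monotone seminorms. Jensen's inequality gives $\|P_\pi g\|_{(j)}\le\|g\|_{(j+1)}$, and Assumption~\ref{as:conc} gives $\|g\|_{(j)}\le\sqrt{c(j)}\,\|g\|_\mu$ for $j\ge1$.

Put $\Delta_k=|\tQ^k-Q^*|$. Then $\Delta_k\le|e_k|+\gamma P_\pi\Delta_{k-1}$, where $\pi$ is greedy for $\Delta_{k-1}$. Iterating, for $j\ge1$,
\[
\|\Delta_K\|_{(j)}\le\eta\sum_{i\ge0}\gamma^i\sqrt{c(j+i)}+2\Vmax\gamma^K.
\]
Let $\pi^*$ be greedy for $Q^*$, and let $D=Q^*-Q^{\pi_K}\ge0$. Since $P_{\pi^*}\tQ^K\le P_{\pi_K}\tQ^K$,
\[
D=\gamma(P_{\pi^*}-P_{\pi_K})Q^*+\gamma P_{\pi_K}D\le\gamma(P_{\pi^*}+P_{\pi_K})\Delta_K+\gamma P_{\pi_K}D.
\]
As $D$ is bounded, iterating this inequality gives
\[
\|D\|_\nu\le2\sum_{j\ge1}\gamma^j\|\Delta_K\|_{(j)}\le2\gamma\eta\sum_{j\ge1}j\gamma^{j-1}\sqrt{c(j)}+\frac{4\Vmax\gamma^{K+1}}{1-\gamma}.
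\]
By the Cauchy--Schwarz inequality, the last sum is at most $\sqrt{C_{\mu,\nu}}/(1-\gamma)^2$.
\end{proof}

\section{Normalization of the Features}

\begin{proof}[Proof of Proposition~\ref{p:norm}]
Take identical tasks with states $0,1,\dots,d$, one action, arbitrary transitions and $\gamma=1/2$. State $0$ has mass $q=d^{-3}$, reward $0$ and feature vector $\mathbf 1=(1,\dots,1)^\top$. State $i\ge1$ has mass $(1-q)/d$ and reward $1$, and its feature vector is the $i$-th unit vector. Let $k=1$, $\tQ^0=0$, $L=d^2/4$ and $\delta=d^{-2}$. Then $\Vmax=2$, the transfer error is zero, and $\T_1\tQ^0=\mathcal R_1$.

By symmetry $\alpha_*^1=t\mathbf 1$, and minimizing over $t$ gives $t=(1-q)/(1-q+qd^2)$. Thus $\|\alpha^1_*\|\le\sqrt d$. The approximation error is at most $\|f_{\mathbf 1}-\mathcal R_1\|_\mu=d^{-1/2}$. With $C=1$, the right side of~\eqref{e:old} is therefore $O(\sqrt{(\log d)/d})$.

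Let $n_i$ be the number of samples at state $i$. Consider the event that $n_0\ge1$ and $d/6\le n_i\le d/3$ for all $i\ge1$. For $i\ge1$, the count $n_i$ is binomial with mean $(1-q)d/4$. By the Chernoff bound, the event has probability at least $1-e^{-1/(4d)}-2de^{-cd}$ for an absolute constant $c>0$. This exceeds $\delta$ for large $d$.

On this event, the empirical loss $n_0(\sum_i\alpha_i)^2+\sum_{i\ge1}n_i(1-\alpha_i)^2$ has a unique minimizer $\ha$. Put $\sigma=\sum_i\ha_i$. Comparison with $\alpha=0$ gives $\sigma^2\le L$, so $\sigma\le d/2$ and the numbers $1-\ha_i$ have average at least $1/2$. The normal equations $n_i(1-\ha_i)=n_0\sigma$ show that these numbers have the same sign and are within a factor $2$ of each other. Hence $\ha_i\le3/4$ for every $i$, and the same holds after truncation. The left side of~\eqref{e:old} is then at least $\sqrt{1-q}/4$, while the right side tends to zero as $d\to\infty$.
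\end{proof}

\end{document}
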